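# Long-Run Exploration Performance from Short Practice Trials

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exploration strategy, such as a subgoal design, is often chosen from practice trials much shorter than the run for which it is intended. We determine how short these trials can be, without assuming a form for the learning curve. Suppose that an agent will learn for $T$ episodes in an environment drawn from an unknown distribution with $M$ types. We show that its expected final score can be estimated to accuracy $\epsilon$ while spending only $\tau=O(\sqrt{T\log(MT/\epsilon)})$ episodes in any one practice environment. The learning algorithm and the environments are arbitrary. Our method saves and restores checkpoints of the learner and observes nothing but final scores. For a fixed ratio $T/\tau$, the number of trials is quasi-polynomial in $M/\epsilon$ and independent of the size of the environments. Given a class of candidate models, it becomes a polynomial of degree $O(T/\tau)$. We prove that both the length threshold and this degree are optimal up to constant factors.

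## 1 Introduction

We study how to choose an exploration strategy for a reinforcement learning (RL) agent that can practice only briefly in each environment. Wang, Poloczek and Jiang (2019) formulated a setting with three features: (1) environments come from an unknown distribution; (2) the agent runs an arbitrary RL algorithm, guided by a subgoal design and judged by its score after a test budget; and (3) practice trials may be shorter than the test. Their algorithm, BESD, rests on the premise that short trials are informative about long ones. It builds this premise into a Gaussian process prior whose learning curves are linear in the trial length.

We ask when the premise can be proved instead of assumed. The question matters most when long trials are unavailable, as in the following examples.

1. An adaptive tutor will serve each student for a year, but volunteers in a pilot study stay for a few weeks.
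2. A process controller will adapt to a production batch over many runs, but each laboratory sample is used up after a few.

A natural idea is to pass the learner from one short trial to the next. The resulting score does not measure test performance, because the environment changes along the way. Nor can we keep only the runs in which it stays the same. Two environments may look almost alike in a short trial and still give very different test scores.

**Main Contributions.** Let $r=T/\tau$ and $L=\log(2Mr/\epsilon)$.

1. We prove that trials of length $\tau\ge C\sqrt{TL}$ suffice for every learning algorithm and every distribution with $M$ types (Theorem 1). We need no model, no separation between types, and no access to states or actions. The number of trials is $\exp(O(rL)^3)$.
2. Given a class $\mathcal M$ of candidate environments, we reduce this number to $e^{O(rL)}\log(2|\mathcal M|)$ (Theorem 2).
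3. We prove that in the worst case $e^{\Omega(rL)}$ trials are necessary, and that no number suffices when $\tau\le c\sqrt{TL}$ (Theorem 3).
4. Both upper bounds follow from an extrapolation inequality for mixtures of arbitrary adaptive processes (Proposition 1).

Section 2 reviews related work and Section 3 states the problem. Section 4 gives the algorithm and its guarantees, and Section 5 gives the lower bounds. The longer proofs are in the appendices.

## 2 Related Work

Methods for extrapolating learning curves assume a prior or a parametric family for the curve (Swersky et al., 2014; Domhan et al., 2015). The guarantee of Wang et al. (2019) is asymptotic, holds under their prior, and allows trials of full length.

In multi-task RL and latent Markov decision processes (MDPs), one line of work assumes separated types and trials long enough to recognize them (Brunskill and Li, 2013; Chen et al., 2024). Without separation, Kwon et al. (2022, 2024) give bounds for bandits and tabular MDPs that are exponential in $M$ at long horizons. These last two works train at the test horizon. Identifying a general mixture from grouped samples takes groups of size $2M-1$ (Rabani et al., 2014). Our trial length grows only with $\sqrt{\log M}$.

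The closest mathematical precedent is lossy population recovery, where a distribution on binary strings is learned from samples with erased coordinates (Dvir et al., 2012). Moitra and Saks (2013) solved it by analytic continuation, and Polyanskiy et al. (2017) and De et al. (2017) found sharp exponents. In our terms, this is the case of deterministic environments queried in a fixed, known order. Square-root thresholds appear in approximate inclusion-exclusion (Kahn et al., 1996) and in learning populations of coins (Tian et al., 2017). We borrow the idea of analytic continuation. What we add is an analytic family that remains controlled for stochastic, adaptive processes, and a way to use it when no likelihood is available.

The algorithm also uses sparse sampling trees (Kearns et al., 2002), barycentric spanners (Awerbuch and Kleinberg, 2008), and Bellman residuals estimated by double sampling (Baird, 1995). Lemma 3 is a minimax argument in the spirit of Trevisan et al. (2009).

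## 3 Problem Formulation

### 3.1 Learners and Checkpoints

Fix an RL algorithm and a design $\theta$. A *checkpoint* is the agent's complete memory between episodes, including its age in episodes. Checkpoints lie in a countable set, and learning starts from $x_0$. The environment resets between episodes, so one episode in environment $\xi$ moves the checkpoint by a Markov kernel $K_\xi$. We assume nothing else about $K_\xi$. In particular, environments may be continuous or partially observed.

A checkpoint of age $T$ has a score $g(x)\in[0,1]$, such as the extrinsic return in its last episode. With $\mu$ denoting the distribution of environments, the value of the design is

$$u=\mathbb E_{\xi\sim\mu}\big[K_\xi^Tg(x_0)\big].$$

This is the objective of Wang et al. (2019), with budgets counted in episodes.

### 3.2 The Distribution of Environments

We assume that $\mu$ is supported on at most $M$ environments, called *types*. Only the bound $M$ is known.

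This also covers many infinite families. The value and the law of the practice data depend on $\mu$ only through expectations of products of at most $T$ entries of $K_\xi$. If these products span a space of functions of $\xi$ of dimension $M$, then Carathéodory's theorem replaces $\mu$ by a distribution with $M$ types and the same expectations.

For example, suppose there are $M_0$ layouts, episodes have at most $H$ moves, and transition probabilities are affine in $d$ continuous parameters. Then $M\le M_0(TH+1)^d$. A gridworld with a random wall and a random wind probability has $d=1$.

### 3.3 The Practice Setup

Each *trial* draws a fresh, hidden $\xi\sim\mu$. Up to $\tau\le T$ times, the method restores a stored checkpoint, trains it for one episode in $\xi$, and stores the result. The environment is then discarded.

A *score-only* method observes nothing except the scores of checkpoints of age $T$. A *model-based* method can also read checkpoints, and can evaluate and simulate the kernels in a finite class $\mathcal M$.

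Restoring checkpoints is an ability that BESD does not use. Some such ability is needed for a black-box learner, since its behavior may change arbitrarily after episode $\tau$.

Throughout, $0<\epsilon\le1/2$, and $C,c>0$ denote absolute constants.

## 4 The CERT Algorithm

We call the method *checkpoint extrapolation by residual testing* (CERT). It looks for a description of the learner's value function as a low-degree polynomial in measurable features of the environment. Short trials suffice to check whether such a description satisfies the Bellman equation.

### 4.1 Parameters

Assume $\tau\ge C\sqrt{TL}$, and put $k=\lceil C_1rL\rceil$. For large $C$ we have $\tau\ge4k$. Group the episodes into *steps* of $\lfloor\tau/4k\rfloor$ episodes, the last possibly shorter. A trial has room for $4k$ steps, and the test has $m$ steps, where $4k\le m\le9kr$.

From now on $K_\xi$ denotes one step, and the *level* of a checkpoint is its age in steps. Let $\lambda_t$ be the law of the level-$t$ checkpoint when every step uses a fresh environment. Set

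$$R=\frac{36m}{k},\qquad \delta=\Big(\frac{\epsilon}{Mm}\Big)^{C_2},\qquad B=\delta^{-2},\qquad \Gamma=(eB)^k,\qquad \eta=\frac{\delta}{\Gamma^2}.$$

We write $a\lesssim b$ if $a\le(Mm)^{C'}b$ for an absolute constant $C'$ that does not depend on $C_1$ or $C_2$.

First fix $C_2$ sufficiently large. We have $R\le324r$ and $\log(1/\delta)=O(L+\log C_1)$. We can therefore fix $C_1$ so that, with $C_0$ from Proposition 1 below,

$$16Me^{-k}\le(\delta/2M)^{C_0R}.\tag{1}$$

CERT rounds scores, at a cost of $\epsilon/4$, so that $g$ takes finitely many values.

### 4.2 Probes and Records

We define the following objects backward from level $m$.

A level-$t$ *probe* is a pair $(x,\psi)$, where $x$ has level $t$ and $\psi$ is a $[0,1]$-valued function of level-$(t+1)$ records. To run it in $\xi$, take one step from $x$ in $\xi$, generate a record of the result, and apply $\psi$. The record uses fresh environments and can be generated after the trial ends. Let $f_{x,\psi}(\xi)$ be the mean output. We will select $M$ probes at each level, with means $f_{t,1},\dots,f_{t,M}$.

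The *record* of a level-$m$ checkpoint is its score. For $x$ at level $t<m$, let $n=\lceil\eta^{-4}\rceil$ and open one trial for each $a\le M$ and $i\le n$. In that trial, run selected probe $a$, with output $Y_{ai}$. Also take one step from $x$, and generate a record $D_{ai}$ of the result. The record of $x$ is $D=(Y_{ai},D_{ai})_{a,i}$. It takes finitely many values and costs at most $(3Mn)^m$ trials.

A *key* is an array $\kappa=(\kappa_{tja})_{t<m;\,j,a\le M}$ with entries in $\delta\mathbb Z\cap[-\eta^{-2},\eta^{-2}]$. It decodes a record into a vector $Z^\kappa\in[0,1]^M$. At level $m$, every coordinate is the score. At level $t<m$,

$$Z_j^\kappa(D)=\operatorname{clip}_{[0,1]}\Big(\sum_a\kappa_{tja}\,\frac1n\sum_iY_{ai}\,Z^\kappa_j(D_{ai})\Big).\tag{2}$$

A *test* is a function $\varphi\circ Z^\kappa$, where $\kappa$ is a key and $\varphi$ belongs to the explicit finite family $\Phi$ of Lemma 3. The set $\Psi$ of tests satisfies $\log|\Psi|\le\eta^{-O(1)}$.

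Call a level-$t$ checkpoint $x$ *spanned* if, for every $\psi\in\Psi$,

$$\min_{\|c\|_\infty\le1}\Big\|f_{x,\psi}-\sum_ac_af_{t,a}\Big\|_{L^2(\mu)}\le\delta\sqrt\eta.\tag{3}$$

**Selecting the probes.** Draw $N_0=\eta^{-O(m)}$ checkpoints from $\lambda_t$. The candidate probes are all pairs of a drawn checkpoint and a test. Running two candidates in one trial and multiplying their outputs estimates their inner product in $L^2(\mu)$. The same records serve all tests.

Estimate all these inner products to within $\delta^2\eta/(2(M+1)^2)$. Then select $M$ candidates such that, for every candidate, the estimated square of the left side of (3) is at most $\delta^2\eta/2$.

### 4.3 Certificates

Let $f(\xi)\in[0,1]^{mM}$ list the means of all selected probes. Let $\mathcal P$ be the set of polynomials in $mM$ variables with degree at most $k$ and absolute coefficients summing to at most $\Gamma$.

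A *certificate* consists of a key $\kappa$ and points $\hat F_1,\dots,\hat F_M\in[0,1]^{mM}$ on a grid of mesh $\delta/(k\Gamma)$. For $z\in[0,1]^M$, let $p_z\in\mathcal P$ minimize $\max_j|p(\hat F_j)-z_j|$. The certificate proposes the value function

$$v_t(x,\xi)=\mathbb E\big[p_{Z^\kappa(D)}(f(\xi))\big]\quad(t<m),\qquad v_m(x,\xi)=g(x),$$

where $D$ is a record of $x$. Its Bellman residual and mean squared residual are

$$\Delta_t(x,\xi)=v_t(x,\xi)-\sum_{x'}K_\xi(x,x')\,v_{t+1}(x',\xi),\qquad \mathcal E_t(x)=\mathbb E_\xi\,\Delta_t(x,\xi)^2.$$

We can estimate $\Delta_t(x,\xi)$ without bias using $k+1$ steps in $\xi$:

1. Step from $x$ to $x'$. Records of these two checkpoints give polynomials $p$ and $p'$, with $p'\equiv g(x')$ at level $m$.
2. Choose a uniformly random monomial of degree at most $k$, and run its probes independently in $\xi$.
3. Multiply the product of their outputs by the monomial's coefficient in $p-p'$ and by the number of monomials.

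The product of two independent copies within one trial estimates $\mathcal E_t(x)$ without bias. Using $p$ alone estimates $\mathbb E_\xi v_t(x,\xi)$. These estimators are bounded by $\eta^{-O(1)}$, and the data they need do not depend on the certificate.

> **Algorithm 1: CERT**
>
> 1. For $t=m-1,\dots,0$, select the level-$t$ probes.
> 2. For each $t<m$, draw $\eta^{-O(m)}$ checkpoints from $\lambda_t$. At each one, estimate $\mathcal E_t$ to within $\sqrt\delta$ for all certificates.
> 3. Accept a certificate if, at every level, at most a fraction $\eta^{m+1}/2$ of its estimates exceed $2\sqrt\delta$.
> 4. For any accepted certificate, output an estimate of $\mathbb E_\xi v_0(x_0,\xi)$ with accuracy $\epsilon/4$. If a selection fails or nothing is accepted, output $0$.

### 4.4 Guarantees

The analysis compares a process with a diluted version in which most steps follow a fixed reference process. For $R\ge2$, define a random *schedule* by

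$$s_t=\frac1{1+(\sqrt\omega+C_*)^3\,w_t^{3/2}}.\tag{4}$$

Here $\omega$ is uniform on $[R,2R]$, the $w_t$ are uniform on $[0,1]$, all are independent, and $C_*$ is the constant of Lemma 1.

Given the schedule, mark each step $t$ as *real* independently with probability $s_t$. Given $\omega$ alone, the marks are independent and each has probability at most $3/R$. For $R=36m/k$, the Chernoff bound gives

$$\mathbb P(\text{more than }k\text{ of the }m\text{ steps are real})\le(e/12)^k\le e^{-k}.\tag{5}$$

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Let $Q,P_1,\dots,P_J$ be laws of a finite sequence $x=(x_t)$ over a countable set, specified by their conditional probabilities. Put $\rho_{jt}=P_j(x_t\mid x_{<t})/Q(x_t\mid x_{<t})$. Let $e_j(x)$ be vectors of norm at most one in a complex normed space. Let $x\sim Q$ be independent of the schedule. For any $R\ge2$ and $0<\delta\le1/2$, if*

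$$\mathbb E\Big\|\sum_je_j(x)\prod_t(1-s_t+s_t\rho_{jt})\Big\|\le(\delta/J)^{C_0R},\tag{6}$$

*then*

$$\mathbb E\min\Big\{1,\Big\|\sum_je_j(x)\prod_t\rho_{jt}\Big\|\Big\}\le2\delta.$$

The proof is in Appendix A. In Appendix B we use it to show that an accurate certificate exists.

**Proposition 2.** *Suppose that at each level $t<m$ the unspanned checkpoints have $\lambda_t$-probability at most $\eta^{5m}$. Then some certificate satisfies $\lambda_t\{\mathcal E_t>\sqrt\delta\}\le\eta^{m+1}/4$ for all $t<m$.*

**Theorem 1.** *If $\tau\ge C\sqrt{TL}$, then for every learner and every distribution with at most $M$ types, the score-only method CERT estimates $u$ to within $\epsilon$ with probability at least $3/4$. It uses at most $\exp(C(rL)^3)$ trials.*

**Proof.** The logarithms of the numbers of tests and certificates are at most $\eta^{-O(1)}$. By Hoeffding's inequality and a union bound, samples of size $\eta^{-O(m)}$ make all estimates accurate with probability at least $0.9$. We include in this event that, for every certificate and level, the empirical frequencies of $\{\mathcal E_t>\sqrt\delta\}$ and $\{\mathcal E_t>3\sqrt\delta\}$ are within $\eta^{m+1}/4$ of their probabilities.

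*The probes span.* The candidate means lie in a space of dimension at most $M$. By Cramer's rule, a basis of maximum volume among them represents every candidate with coefficients in $[-1,1]$. So a valid selection exists. Under any valid selection, all $N_0$ drawn checkpoints are spanned.

There are at most $(N_0|\Psi|)^M$ selections, and each depends on at most $M$ of the draws. The probability that some selection spans all draws but leaves $\lambda_t$-mass greater than $\eta^{5m}$ unspanned is at most

$$(N_0|\Psi|)^M(1-\eta^{5m})^{N_0-M}\le\frac1{10m}$$

for a suitable $N_0=\eta^{-O(m)}$. Outside these events, Proposition 2 applies and some certificate is accepted.

*Every accepted certificate is accurate.* Such a certificate has $\lambda_t\{\mathcal E_t>3\sqrt\delta\}\le\eta^{m+1}$ for all $t$. For each type $\xi$, telescoping gives

$$v_0(x_0,\xi)-K_\xi^mg(x_0)=\sum_{t<m}\sum_xK_\xi^t(x_0,x)\,\Delta_t(x,\xi).$$

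We always have $|\Delta_t|\le2\Gamma$ and $\mu(\xi)|\Delta_t(x,\xi)|\le\mathcal E_t(x)^{1/2}$. If $\mu(\xi)\ge\eta$, then $K_\xi^t(x_0,\cdot)\le\eta^{-m}\lambda_t$. The remaining types have total probability at most $M\eta$. Hence

$$|\mathbb E_\xi v_0(x_0,\xi)-u|\le m\big(M(3\sqrt\delta)^{1/2}+2\Gamma\eta+2\Gamma M\eta\big)\lesssim\delta^{1/4}.$$

This is at most $\epsilon/4$ when $C_2$ is large.

*Cost.* No trial uses more than $2k+2\le4k$ steps. The number of trials is $\eta^{-O(m)}$, where $m=O(r^2L)$ and $\log(1/\eta)=O(rL^2)$. ∎

**Theorem 2.** *Suppose that $\tau\ge C\sqrt{TL}$. Suppose also that the one-episode kernel of each type is within $e^{-CrL}/T$, in total variation in every row, of a member of $\mathcal M$. Then a model-based method estimates $u$ to within $\epsilon$ with probability at least $3/4$, using at most*

$$(2Mr/\epsilon)^{Cr}\log(2|\mathcal M|)$$

*trials.*

The proof is in Appendix C.

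Either theorem solves the design problem over a finite set $\Theta'$. Repeat the estimate $O(\log(2|\Theta'|/p))$ times for each design, and choose the design with the largest median. Its value is within $2\epsilon$ of the best with probability at least $1-p$.

## 5 Lower Bounds

The following bounds hold already for bandits whose arms are coins, with one flip per episode. They hold even if the method knows the possible types, flips any coins it likes, and sees every outcome.

**Theorem 3.** *Let $r\ge C$, and consider methods that succeed with probability at least $3/4$.*

*(a) Let $d$ be an integer with $C\le d\le cT$. For some learner, estimating $u$ to within $1/4$ over distributions with at most $r^d$ types requires at least $e^{crd}$ trials. No number of trials suffices if $\tau\le c\sqrt{dT}$.*

*(b) Let $e^{-cT}\le\epsilon\le r^{-C}$. For some learner, estimating $u$ to within $\epsilon$ over distributions with at most $1/\epsilon$ types requires at least $\epsilon^{-cr}$ trials. No number of trials suffices if $\tau\le c\sqrt{T\log(1/\epsilon)}$.*

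The proof is in Appendix D. In part (b), $L=\Theta(\log(1/\epsilon))$. So the length threshold in Theorems 1 and 2 and the exponent in Theorem 2 are optimal up to constants. At constant accuracy, part (a) gives the same conclusions with $L$ replaced by $L/\log r$.

The bounds also apply to choosing between two designs. Give the second design a constant score midway between the two values in the proof.

## 6 Conclusion

Short practice trials determine the long-run value of any exploration design, provided that their length is at least of order $\sqrt{TL}$. Final scores and restorable checkpoints are enough to recover this value.

The price is high. Full-length trials need only $O(\epsilon^{-2})$ environments, whereas with a model class the worst-case number $N$ of short trials satisfies $\tau\log N\asymp TL$, apart from the factor $\log|\mathcal M|$. Shortening every trial therefore cannot save interactions in the worst case. Savings of the kind BESD seeks must come from further structure.

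Two questions remain open. For score-only methods, our bounds on $\log N$ are $rL$ from below and $(rL)^3$ from above. In addition, both of our methods search exponentially large finite sets, and we make no claim of computational efficiency.

## A Proof of Proposition 1

Let $\Omega=\{v\in\mathbb C:\operatorname{Re}v>-1/21,\ |\operatorname{Im}v|<1/21\}$. All powers use the principal branch. See Ransford (1995) for the standard facts from potential theory used below.

**Lemma 1.** *There is an absolute constant $C_*\ge3$ with the following property. Suppose that either*

*(i) $v\in\Omega$ and $b=1/2$, or*

*(ii) $v=y^{3/2}$ with $\operatorname{Re}y\ge C_*|y|^{1/2}>0$, and $b=|y|^{-1/2}$.*

*Then there is $\beta\ge0$ such that, for all $\rho\ge0$,*

$$\int_0^1\Big|\frac{\rho+vw^{3/2}}{1+vw^{3/2}}\Big|^b\,dw\le1+\beta(\rho-1).$$

**Proof.** It suffices to find a real $\beta$, since letting $\rho\to\infty$ then forces $\beta\ge0$.

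(i) The fraction equals $1+s(\rho-1)$, where $s=1/(1+vw^{3/2})$. We have $0<\operatorname{Re}s\le21/20$ and $|\operatorname{Im}s|\le\operatorname{Re}s/20$. Put $a=(\rho-1)\operatorname{Re}s\ge-21/20$. Then

$$|1+s(\rho-1)|^2\le(1+a)^2+\frac{a^2}{400}\le(1+a)^2+a^2\Big(\frac{1+a}2+\frac{a^2}{16}\Big)=\Big(1+\frac a2\Big)^4.$$

Take fourth roots and integrate over $w$.

(ii) Write $y=Ye^{i\vartheta}$ with $|\vartheta|<\pi/2$. Then $\cos\vartheta\ge C_*b$, and so $b\le1/3$. Substitute $t=Yw$ and put $q(t)=(e^{i\vartheta}t)^{3/2}$. Since $|\arg q|\le3\pi/4$, we have $|z+q|\ge(z+t^{3/2})/3$ for $z\ge0$. Define

$$h(t)=\log\Big|\frac{\rho+q}{1+q}\Big|=\operatorname{Re}\int_1^\rho\frac{dz}{z+q},$$

$$\chi(\rho)=1+\tfrac23(\rho-1)-\rho^{2/3}=\tfrac13(\rho^{1/3}-1)^2(2\rho^{1/3}+1).$$

We need three estimates, whose constants do not depend on $C_*$.

First, rotating the contour gives $\int_0^\infty dt/(z+q)=c_*e^{-i\vartheta}z^{-1/3}$, where $c_*=\int_0^\infty dt/(1+t^{3/2})\in[1,3]$. Hence

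$$\int_0^\infty h\,dt=c_*\cos\vartheta\,\big(\rho-1-\tfrac32\chi(\rho)\big).$$

Second, for $t\ge1$,

$$\Big|\frac1{z+q}-\frac1{1+q}\Big|\le\frac{9|z-1|}{(z+1)t^{3/2}}\le Ct^{-3/2}|\chi'(z)|.$$

Integrating over $z$ and $t$ shows that $\int_Y^\infty h\,dt$ differs from $(\rho-1)\int_Y^\infty\operatorname{Re}(1+q)^{-1}dt$ by at most $Cb\chi(\rho)$.

Third, $\|(z+q)^{-1}\|_{L^2(dt)}\le Cz^{-2/3}$. Minkowski's inequality gives $\|h\|_{L^2(dt)}\le C|\rho^{1/3}-1|$. Also $e^h\le3\max(1,\rho)$ and $b\le1/3$, so

$$\int_0^\infty h^2\max(1,e^{bh})\,dt\le C\chi(\rho).$$

Now use $e^{bh}\le1+bh+b^2h^2\max(1,e^{bh})$. For a real $\beta_0$ independent of $\rho$, the three estimates give

$$\int_0^Ye^{bh}\,dt\le Y+\beta_0(\rho-1)+b\,(Cb-\cos\vartheta)\,\chi(\rho).$$

The last term is nonpositive when $C_*\ge C$. Divide by $Y$. ∎

**Lemma 2.** *Let $W\ge0$ be superharmonic on the half-plane $\operatorname{Re}\omega>0$. For $\omega_0\in[1,2]$ and $R\ge2$, the average of $W$ over $[R,2R]$ is at most $4R\,W(\omega_0)$.*

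**Proof.** By the Riesz decomposition, $W$ is a nonnegative harmonic function plus an integral, against a positive measure, of Green functions $G(\omega,a)=\log|(\omega+\bar a)/(\omega-a)|$. Harnack's inequality bounds the harmonic part on $[R,2R]$ by $2R$ times its value at $\omega_0$.

Let $\bar G(a)$ be the average of $G(\cdot,a)$ over $[R,2R]$. It is continuous, harmonic off this segment, and vanishes on the imaginary axis and at infinity. For $a\in[R,2R]$ we have $\bar G(a)\le1+\log8<4$ and $G(\omega_0,a)\ge2\omega_0/a\ge1/R$. The minimum principle gives $\bar G(a)\le4R\,G(\omega_0,a)$ for all $a$. ∎

**Proof of Proposition 1.** Define the random holomorphic function

$$A(v)=\sum_je_j(x)\prod_t\frac{\rho_{jt}+vw_t^{3/2}}{1+vw_t^{3/2}},\qquad v\in\mathbb C\setminus(-\infty,-1].$$

The left side of (6) is $\mathbb E\|A((\sqrt\omega+C_*)^3)\|$. Suppose the conclusion fails. Then the event $E=\{\|A(0)\|\ge\delta\}$ has probability greater than $\delta$. Put

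$$U(v)=\mathbb E\big[\log\|A(v)\|\ \big|\ E\big],\qquad \ell=\log(J/\delta).$$

Each $\log\|A\|$ is subharmonic. On compact sets it is bounded above by a constant plus the integrable variable $\sum_{j,t}\log(1+\rho_{jt})$. So $U$ is subharmonic, and $U(0)\ge-\ell$.

Let $(v,b)$ be as in Lemma 1. Integrating first over the $w_t$,

$$\mathbb E\|A(v)\|^b\le\sum_j\mathbb E\prod_t\big(1+\beta(\rho_{jt}-1)\big)\le J.$$

The last inequality holds because the factors are nonnegative and $\mathbb E[\rho_{jt}\mid x_{<t}]\le1$. Jensen's inequality now gives

$$U(v)\le\ell/b.\tag{7}$$

In particular, $2\ell-U$ is nonnegative and superharmonic on $\Omega$, and is at most $3\ell$ at $0$. Let $I=[(1+C_*)^3,(\sqrt2+C_*)^3]$. By the two-constants theorem, its value at $0$ is at least its infimum on $I$ times the harmonic measure of $I$ at $0$ in $\Omega\setminus I$. That harmonic measure is a positive absolute constant. Hence some $\omega_0\in[1,2]$ has $U((\sqrt{\omega_0}+C_*)^3)\ge-C\ell$.

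For $\operatorname{Re}\omega>0$, put $\zeta=\sqrt\omega+C_*$. Then $|\arg\zeta|<\pi/4$, and

$$\operatorname{Re}\zeta^2\ge2C_*\operatorname{Re}\sqrt\omega+C_*^2\ge C_*|\zeta|.$$

So (7), with $y=\zeta^2$, gives $U(\zeta^3)\le\ell|\zeta|\le2\ell\operatorname{Re}\zeta$. Thus $W(\omega)=2\ell\operatorname{Re}\zeta-U(\zeta^3)$ is nonnegative and superharmonic, with $W(\omega_0)\le C\ell$.

By Lemma 2, the average of $U(\zeta^3)$ over $\omega\in[R,2R]$ is at least $-CR\ell$. By Jensen's inequality, the left side of (6) exceeds $\delta e^{-CR\ell}$. This contradicts (6) when $C_0\ge C+1$. ∎

## B Proof of Proposition 2

Call a type *heavy* if its probability is at least $\eta$. List the heavy types as $\xi_1,\dots,\xi_M$, with repetitions if necessary. The *value vector* of a level-$t$ checkpoint is

$$V_t(x)=\big(K_{\xi_j}^{m-t}g(x)\big)_{j\le M}.$$

We first show that some key decodes records into value vectors. We then replace the learner by a process whose transition probabilities are affine in the probe means. Proposition 1, applied to that process, gives polynomials of low degree. The replacement is used only in the analysis.

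Call every level-$m$ checkpoint *good*. A checkpoint at a lower level is good if it is spanned and, under every heavy type, its successor is good with probability at least $1-\delta$. Markov's inequality gives

$$\lambda_t(\text{not good})\le\eta^{5m}+\frac{\lambda_{t+1}(\text{not good})}{\delta\eta}.$$

Since $\eta\le\delta^2$, it follows that

$$\lambda_t(\text{not good})\le m\eta^{3m}\le\eta^{m+1}/4.\tag{8}$$

The next lemma constructs one step of the replacement. We write $P\varphi$ for the integral of $\varphi$ against $P$.

**Lemma 3.** *There is a family $\Phi$ of functions $[0,1]^M\to[0,1]$, depending only on $M$ and $\delta$ and containing the coordinate functions, with $\log|\Phi|=O(M^2\log(M/\delta))$ and the following property.*

*Let $P_1,\dots,P_M$ be finitely supported laws on $[0,1]^M$, let $\bar P=\sum_jP_j$, and let $F\in\mathbb R^{M\times M}$. Suppose that for each $\varphi\in\Phi$, the vector $(P_j\varphi)_j$ is within $\delta$ in maximum norm of some $Fc$ with $\|c\|_\infty\le1$. Then there are sub-probability measures $\tilde P_j$ on the support of $\bar P$ such that:*

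1. *$\tilde P_j(z)=c_0(z)+\sum_aF_{ja}c_a(z)$ for all $j$, with $\sum_z\|c(z)\|_1\lesssim1/\delta$;*
2. *$\sum_z(\tilde P_j(z)-\bar P(z))^+\lesssim\sqrt\delta$;*
3. *$|\tilde P_jz_j-P_jz_j|\lesssim\sqrt\delta$.*

**Proof.** Fix a $\delta$-net of the orthogonal projectors on $\mathbb R^M$ in operator norm, and a $\delta$-net of the unit $\ell_1$ ball of $\mathbb R^{2M}$. For $\alpha=(\alpha^0,\alpha^1)$ in that ball, let $\ell_\alpha(z)=(\alpha^0_j+\alpha^1_jz_j)_j$. For $N$ and $\alpha$ in the nets, choose

$$\varphi^{N,\alpha}(z)\in\arg\max_p\Big\{\langle\ell_\alpha(z),p\rangle-\tfrac12\|Np\|_2^2\Big\},$$

where $p$ ranges over the probability simplex. Let $\Phi$ consist of the coordinates of these maps and the coordinates of $z$.

Let $N_F$ project onto the left singular vectors of $F$ with singular value below $\delta$. Let $N$ be its neighbor in the net. The hypothesis gives

$$\|N(P_j\varphi)_j\|_2\le3\sqrt M\,\delta\qquad\text{for all }\varphi\in\Phi.\tag{9}$$

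The vector $\rho(z)=(P_j(z)/\bar P(z))_j$ lies in the simplex. First-order optimality of $\varphi=\varphi^{N,\alpha}$ therefore gives, at every $z$ in the support,

$$\langle\ell_\alpha,\rho-\varphi\rangle+\|N\varphi\|_2^2\le\langle\varphi,N\rho\rangle.$$

The $\bar P$-integral of the right side is $\sum_l[N(P_j\varphi_l)_j]_l$, which is $\lesssim\delta$ by (9).

For maps $p$ from the support of $\bar P$ to the simplex, define

$$\mathcal J(p,\alpha)=\bar P\big(\langle\ell_\alpha,\rho-p\rangle+\|Np\|_2^2\big).$$

We have shown that $\min_p\mathcal J(p,\alpha)\lesssim\delta$ for $\alpha$ in the net, and hence for all $\alpha$ in the ball. The function $\mathcal J$ is convex in $p$ and affine in $\alpha$, on compact convex sets. By the minimax theorem, a single $p$ has $\max_\alpha\mathcal J(p,\alpha)\lesssim\delta$. For this $p$ and every $j$,

$$|\bar Pp_j-1|\lesssim\delta,\qquad|\bar P(p_jz_j)-P_jz_j|\lesssim\delta,\qquad\bar P\|N_Fp\|_2\lesssim\sqrt\delta.$$

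Put $p'=(I-N_F)p+\|N_Fp\|_2\mathbf 1$. Then $p_j\le p'_j\le p_j+2\|N_Fp\|_2$. Also $(I-N_F)p=Fc$ for some $c$ with $\|c\|_2\le1/\delta$. Define

$$\tilde P_j(z)=\frac{p'_j(z)\bar P(z)}{\max\{1,\max_l\bar Pp'_l\}}.$$

The denominator exceeds one by $\lesssim\sqrt\delta$, and $p_j\le1$. The three claims follow. ∎

**Lemma 4.** *There is a key such that the decoded record $Z$ of every good level-$t$ checkpoint $x$ satisfies $\mathbb E\|Z-V_t(x)\|_\infty\lesssim\delta$.*

**Proof.** Fix $t$, and define $\mathsf F:\mathbb R^M\to L^2(\mu)$ by $\mathsf Fc=\sum_ac_af_{t,a}$. Let $\Pi$ project onto its left singular vectors with singular value at least $\delta\sqrt\eta$.

Evaluation at $\xi_j$ is the inner product with $\chi_j=\mathbf 1_{\xi_j}/\mu(\xi_j)$, which has norm at most $\eta^{-1/2}$. Write $\Pi\chi_j=\mathsf F\kappa_{tj}$ with $\|\kappa_{tj}\|_2\le1/(\delta\eta)$. Round the entries toward zero to multiples of $\delta$. This defines the key.

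Let $x$ be spanned, and let $\phi=f_{x,\psi}$ for the test $\psi=Z_j^\kappa$. By (3), $\|\phi-\Pi\phi\|\le(\sqrt M+1)\delta\sqrt\eta$. Hence

$$|\langle\mathsf F\kappa_{tj},\phi\rangle-\phi(\xi_j)|\lesssim\delta.$$

The sum in (2) has mean $\langle\mathsf F\kappa_{tj},\phi\rangle$ and variance at most $\|\kappa_{tj}\|_2^2/n\le\delta^2$. Clipping only moves it toward $\phi(\xi_j)\in[0,1]$. So $\mathbb E|Z_j-\phi(\xi_j)|\lesssim\delta$.

Let $e_t$ be the supremum of $\mathbb E|Z_j-V_t(x)_j|$ over $j$ and good $x$. For good $x$ we have $|\phi(\xi_j)-V_t(x)_j|\le e_{t+1}+\delta$. Thus $e_t-e_{t+1}\lesssim\delta$, and $e_m=0$. Sum over levels and coordinates. ∎

An *affine experiment* of length $l$ consists of a payoff in $[0,1]$ and laws $P_1,\dots,P_M$ of a finite-valued sequence of length $l$, such that for every history $h$,

$$P_j(z\mid h)=\big\langle c(h,z),(1,f(\xi_j))\big\rangle,\qquad\sum_z\|c(h,z)\|_1\le B.$$

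Let $\mathcal G_l\subset[0,1]^M$ be the set of expected payoff vectors of such experiments.

**Lemma 5.** *For every good level-$t$ checkpoint $x$, the distance from $V_t(x)$ to $\mathcal G_{m-t}$ in maximum norm is $\lesssim\sqrt\delta$.*

**Proof.** Let $d_t$ be the supremum of these distances. Constant vectors lie in $\mathcal G_0$, so $d_m=0$.

Fix a good $x$ at level $t<m$. Let $P_j$ be the law of the decoded record $Z$ of $x'\sim K_{\xi_j}(x,\cdot)$, using the key of Lemma 4. Since $x$ is spanned and the $\xi_j$ are heavy, Lemma 3 applies with $F_{ja}=f_{t,a}(\xi_j)$.

For each $z$, choose $y(z)\in\mathcal G_{m-t-1}$ whose distance to $z$ is within $\delta$ of the infimum. Put $h(z)=(\|y(z)-z\|_\infty-d_{t+1})^+\le1$. When $x'$ is good, $h(Z)\le\|Z-V_{t+1}(x')\|_\infty+\delta$. Lemma 4 therefore gives

$$\bar Ph\lesssim\delta,\qquad|P_jz_j-V_t(x)_j|\lesssim\delta.$$

By claim 2 of Lemma 3, $\tilde P_jh\lesssim\sqrt\delta$.

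Consider the experiment that draws $z$ from $\tilde P_j$ and continues with the experiment for $y(z)$. Send the missing mass to an extra outcome with payoff zero. The probability of that outcome is also affine in $f(\xi_j)$. The total coefficient norm is $\lesssim1/\delta$, and hence at most $B$. So $(\tilde P_jy_j)_j\in\mathcal G_{m-t}$, and

$$|\tilde P_jy_j-V_t(x)_j|\le d_{t+1}+\tilde P_jh+|\tilde P_jz_j-P_jz_j|+|P_jz_j-V_t(x)_j|.$$

Thus $d_t-d_{t+1}\lesssim\sqrt\delta$. Sum over levels. ∎

**Lemma 6.** *For $l\le m$ and $y\in\mathcal G_l$, there is $p\in\mathcal P$ with $\max_j|p(f(\xi_j))-y_j|\le2M\delta$.*

**Proof.** Let $P_j$ be the laws of an experiment for $y$. For $\sigma\in\mathbb R^M$ with $\|\sigma\|_1=1$, let $a(\sigma)$ be the maximum of $|\sum_j\sigma_jq(f(\xi_j))|$ over monomials $q$ of degree at most $k$. We claim that

$$\langle\sigma,y\rangle\le2M\delta+\Gamma a(\sigma).\tag{10}$$

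This is clear if $\Gamma a(\sigma)\ge1$, so assume otherwise.

Fix $i$. For a set $S$ of steps, let $P_j^S$ follow $P_j$ at the steps in $S$ and $P_i$ at the others. If $|S|\le k$, expanding the affine factors and summing from the last step backward gives

$$\Big\|\sum_j\sigma_jP_j^S\Big\|_1\le B^ka(\sigma)\le e^{-k}.$$

For every $S$, this norm is at most one.

Take $Q=P_i$ and $e_j=\sigma_j$ in Proposition 1. The left side of (6) is at most the expectation of the norm above, with $S$ the set of real steps. By (5), it is at most $2e^{-k}$. By (1), the proposition applies and gives

$$\sum_x\min\Big\{P_i(x),\Big|\sum_j\sigma_jP_j(x)\Big|\Big\}\le2\delta.$$

Since $|\sum_j\sigma_jP_j(x)|\le\max_iP_i(x)$, summing over $i$ yields $\|\sum_j\sigma_jP_j\|_1\le2M\delta$. This proves (10).

The right side of (10) is the support function of the compact convex set

$$[-2M\delta,2M\delta]^M+\{(p(f(\xi_j)))_j:p\in\mathcal P\}.$$

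Hence $y$ lies in this set. ∎

**Proof of Proposition 2.** Take the key of Lemma 4, and let $\hat F_j$ be a grid point nearest to $f(\xi_j)$. Then $|p(\hat F_j)-p(f(\xi_j))|\le\delta$ for every $p\in\mathcal P$.

For good $x$, Lemmas 5 and 6 give a polynomial in $\mathcal P$ that fits $V_t(x)$ with error $\lesssim\sqrt\delta$. By the definition of $p_Z$, its error exceeds this by at most $2\|Z-V_t(x)\|_\infty+2\delta$. So Lemma 4 gives

$$|v_t(x,\xi_j)-V_t(x)_j|\lesssim\sqrt\delta.$$

For every $x$, comparing $p_Z$ with the zero polynomial gives $|v_t(x,\xi_j)|\le3$.

The true values satisfy the Bellman equation, and a good checkpoint has a good successor with probability at least $1-\delta$ under each heavy type. Hence $|\Delta_t(x,\xi_j)|\lesssim\sqrt\delta$ for good $x$. The types that are not heavy contribute at most $4\Gamma^2M\eta=4M\delta$ to $\mathcal E_t(x)$.

Therefore $\mathcal E_t(x)\lesssim\delta$ for good $x$, which is at most $\sqrt\delta$ when $C_2$ is large. Now apply (8). ∎

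## C Proof of Theorem 2

We fit the law of the run one step at a time, as in forward training (Ross and Bagnell, 2010).

We use the minimum distance estimator (Devroye and Lugosi, 2001, Chapter 6). It takes a finite class $\mathcal H$ of laws and $O(\gamma^{-2}\log(2|\mathcal H|/p))$ samples from any law $G$. With probability at least $1-p$, it returns a member within total variation $3\min_{H\in\mathcal H}\mathrm{TV}(H,G)+\gamma$ of $G$.

Put $\gamma=e^{-k}$. Let $\mathcal H$ consist of the mixtures of $M$ members of $\mathcal M$ whose weights are multiples of $1/\lceil2M/\gamma\rceil$. Start with any $\nu_0\in\mathcal H$.

At stage $t=1,\dots,m$, let $Q_1,\dots,Q_M$ be the components of $\nu_{t-1}$. Each trial proceeds as follows:

1. Draw a uniform $i\le M$, a schedule (4), and the real steps among the first $t-1$. Abort if more than $k$ are real.
2. Run the learner from $x_0$. Take the real steps in the trial's environment and simulate the others with $Q_i$.
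3. Take step $t$ in the trial's environment. Observe $i$, the schedule, and the path of checkpoints.

By (5), aborts change the law of the observation by at most $\gamma$. By a coupling, some member of $\mathcal H$ predicts the law without aborts to within $\gamma$. With probability at least $1-1/(4m)$, the estimator therefore returns a $\nu_t$ that predicts this law to within $8\gamma$. Conditional on any $i$, the $\ell_1$ error is at most $16M\gamma$.

Write $\mu(\cdot)$ and $\nu_t(\cdot)$ for path probabilities in undiluted runs. For a path $x$ of length $t-1$, put

$$D(x)=\sum_{x'}|\mu(x,x')-\nu_t(x,x')|.$$

Apply Proposition 1 with $Q=Q_i$ to the $2M$ components of $\mu-\nu_t$. Take $e_j(x)\in\ell_1$ to be the signed weight of component $j$ times its law for step $t$. By (1),

$$\sum_x\min\{Q_i(x),D(x)\}\le2\delta.$$

Let $\epsilon_t$ be the total variation between $\mu$ and $\nu_t$ on paths of length $t$. Then

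$$\epsilon_t\le\sum_x\min\{\mu(x),D(x)\}\le\epsilon_{t-1}+\sum_x\min\{\nu_{t-1}(x),D(x)\}\le\epsilon_{t-1}+2M\delta.$$

So $\epsilon_m\le2Mm\delta\le\epsilon$, and we output the expected score under $\nu_m$. The number of trials is $O(m\gamma^{-2}\log(m|\mathcal H|))=e^{O(rL)}\log(2|\mathcal M|)$. ∎

## D Proof of Theorem 3

Both parts use a coin with a hidden parity, related to the dual polynomial of Špalek (2008). Chen et al. (2024) use similar moment-matching constructions. The notation in this appendix is local.

**The coin.** Given $0<\beta\le1$ and $\bar n>0$ with $20\beta\bar n\le1$, set

$$k=\Big\lfloor\min\Big\{\frac1{20\beta\bar n},\ \beta^{-1/2}\Big\}\Big\rfloor.$$

Let $I+k$ be binomial with parameters $2k$ and $1/2$. Give the coin bias $\beta I^2$, and define the signed law

$$\sigma_n=\mathbb E\big[(-1)^I\operatorname{Ber}(\beta I^2)^{\otimes n}\big].$$

We have $\mathbb E[(-1)^Iq(I)]=0$ for every polynomial $q$ of degree below $2k$. In particular, the parity of $I$ is uniform. Expanding $\sigma_n$ in powers of the bias, the terms of degree below $k$ vanish. For $n\le\bar n$, this gives

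$$\|\sigma_n\|_1\le\sum_{l\ge k}\binom nl(2\beta k^2)^l\le\sum_{l\ge k}(e/10)^l\le2^{-k}.$$

If $\bar n\le\beta^{-1/2}/20$, then $k>\bar n$ and $\sigma_n=0$. Otherwise $k=\lfloor1/(20\beta\bar n)\rfloor$. Thus, for $n\le\bar n$,

$$\|\sigma_n\|_1\le2^{-\lfloor1/(20\beta\bar n)\rfloor},\qquad\text{and }\sigma_n=0\text{ if }\bar n\le\beta^{-1/2}/20.\tag{11}$$

In each part we construct two distributions whose values differ by more than twice the required accuracy. If every single trial has total variation at most $\gamma$ between them, then $N$ adaptive trials have total variation at most $N\gamma$. Success under both distributions requires $N\gamma\ge1/2$.

**Part (a).** Use $d$ coins, with $\beta=800/\lfloor T/d\rfloor$ and $\bar n=40\tau/d$. Then $1/(20\beta\bar n)$ is of order $r$, and there are at most $(k+1)^d\le r^d$ types.

By the Gilbert–Varshamov bound, for large $d$ there is a linear code $\mathcal C\subset\mathbb F_2^d$ of dimension at most $d/3$ whose nonzero dual words all have weight above $d/20$. Under $\mu_1$, the variables $I_1,\dots,I_d$ are independent. Under $\mu_0$, they are conditioned on their parity vector lying in $\mathcal C$.

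The learner flips each coin $\lfloor T/d\rfloor$ times. From the number $X$ of heads, it estimates $|I|$ by the integer nearest to $\sqrt{X/800}$. Its score is one if the estimated parity vector is within Hamming distance $d/20$ of $\mathcal C$, and zero otherwise.

Since $\mathbb E(\sqrt X-\sqrt{800}\,|I|)^2\le1$, each estimate is wrong with probability at most $1/200$. More than $d/20$ are wrong with probability at most $0.1$. So $u\ge0.9$ under $\mu_0$. A Hamming ball of radius $d/10$ has at most $2^{0.47d}$ points, so under $\mu_1$,

$$u\le0.1+2^{(1/3+0.47-1)d}\le0.2.$$

The density of $\mu_0$ with respect to $\mu_1$ is $\sum_{w\in\mathcal C^\perp}(-1)^{w\cdot I}$. Fix a nonzero $w\in\mathcal C^\perp$ and a deterministic trial with $\tau$ flips. In every transcript, at least $d/40$ coins in the support of $w$ are flipped at most $\bar n$ times.

Group the transcripts by the set $S$ of these coins. Within a group, transcripts are disjoint events determined by the first $\lfloor\bar n\rfloor$ flips of the coins in $S$ and the flips of the other coins. The group therefore contributes at most $\|\sigma_{\lfloor\bar n\rfloor}\|_1^{|S|}$ to the $\ell_1$ norm of the term for $w$. Summing over $S$ and $w$,

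$$\gamma\le4^d\,\|\sigma_{\lfloor\bar n\rfloor}\|_1^{d/40}.$$

By (11), this is at most $e^{-crd}$ for large $r$, and it is zero if $\tau\le c\sqrt{dT}$. Randomized trials follow by averaging.

**Part (b).** Use one coin, with $\beta=1/(\Lambda T)$ and $\bar n=\tau$, where $\log r\le\Lambda\le T/4$. Let $\mu_0$ and $\mu_1$ condition on $I$ being even and odd, respectively. The learner flips the coin $T$ times, and scores one if it sees no heads and zero otherwise. The two values differ by $2\alpha$, where

$$\alpha=\mathbb E\big[(-1)^I(1-\beta I^2)^T\big].$$

Let $G_1,\dots,G_k$ be independent geometric variables on $\{1,2,\dots\}$ with success probabilities $\beta i^2$. Partial fractions in their generating function give

$$\mathbb P\Big(\sum_iG_i\le T\Big)=1+2\sum_{i=1}^k(-1)^i\frac{\binom{2k}{k+i}}{\binom{2k}k}(1-\beta i^2)^T=\frac{\alpha}{\mathbb P(I=0)}.$$

Put $n_i=\lceil\frac T4\Lambda^{1/2}(i+\Lambda)^{-3/2}\rceil$. Then $\sum_in_i\le k+T/2\le T$. Also $\mathbb P(G_i\le n_i)\ge1-e^{-F(i/\Lambda)}$, where $F(t)=t^2(1+t)^{-3/2}/4$ is increasing. Hence

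$$\log\mathbb P\Big(\sum_iG_i\le T\Big)\ge\Lambda\int_0^\infty\log\big(1-e^{-F(t)}\big)\,dt\ge-C\Lambda.$$

We have $\mathbb P(I=0)\ge1/(2k+1)$ and $k\le\Lambda r\le e^{2\Lambda}$. So $\alpha\ge e^{-C_3\Lambda}$ for an absolute constant $C_3\ge2$.

Take $\Lambda=\log(1/\epsilon)/(2C_3)$, which is in the required range. Then $\alpha\ge\sqrt\epsilon>\epsilon$, and there are at most $k+1\le1/\epsilon$ types. By (11),

$$\gamma\le\|\sigma_\tau\|_1\le2^{-\lfloor\Lambda r/20\rfloor},$$

and $\gamma=0$ if $\tau\le\sqrt{\Lambda T}/20$. Both claims follow. ∎
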